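\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\act}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Non-Convex Split Feasibility Problems:\\
Repulsion, Drift and Non-Convergence of the Proximal ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibali, Sabach and Voldman left open whether the Proximal ADMM converges on semi-algebraic Split Feasibility Problems modeled by two indicator functions. We show that it need not converge, even locally and even when its residual tends to zero. The same holds for the Douglas--Rachford Algorithm. For three polynomial arcs in $\rr^3$ and one linear equation, the CQ Algorithm finds the unique solution from every starting point. The Proximal ADMM, for all positive parameters, stays away from it from every starting point outside one hyperplane. For a smooth algebraic set and two linear equations, every sequence is bounded and has square-summable steps and residuals, yet from almost every starting point its limit points fill a circle. On suitable polynomial graphs, and from open sets of starting points that accumulate at solutions, the iterates follow any prescribed polynomial vector field that points into a ball. A graph chosen according to the parameters repels such an open set. The solutions concerned are non-transversal.
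\end{abstract}

\section{Introduction}
The \textit{Split Feasibility} (SF) Problem goes back to Censor and Elfving \cite{CE94}. Its data are two non-empty closed sets $C\subseteq\rr^n$ and $Q\subseteq\rr^m$ and a linear mapping $A:\rr^n\to\rr^m$, and the task is to
\begin{equation*}
\text{find } x\in C \text{ with } Ax\in Q.
\end{equation*}
For non-convex sets, Gibali, Sabach and Voldman \cite{GSV20} compared four optimization models and seven algorithms. They stated convergence guarantees for six of the algorithms when the sets are semi-algebraic. The remaining one is the Proximal ADMM for the model
\begin{equation*}
\text{(SF1)}\qquad \min_{x\in\rr^n}\left\{\delta_C(x)+\delta_Q(Ax)\right\},
\end{equation*}
where $\delta_C$ and $\delta_Q$ are indicator functions. They posed its global convergence as an open problem. This model is of special interest because all of its critical points solve the SF Problem, and because the method includes the Douglas--Rachford (DR) Algorithm.
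\medskip

It is not hard to make a particular sequence cycle far from the solutions: one takes an inconsistent problem with a cycle, as in \cite{BDL19}, and adds a distant common point. Such examples leave the two substantial questions untouched.
\begin{itemize}
\item[(Q1)] For suitable parameters, does the method find a solution when it starts near one, or at least from a set of starting points of positive measure?
\item[(Q2)] If the sequence is bounded, and its steps and its residual tend to zero, does semi-algebraicity force it to converge?
\end{itemize}
For descent methods such as the CQ Algorithm \cite{B02}, the Kurdyka--{\L}ojasiewicz (KL) property gives a positive answer to both \cite{ABS13,GSV20}. We prove that for the Proximal ADMM both answers are negative. The table lists our four instances, which are defined in Section \ref{Sec:Inst}. In each of them $Q=\{0\}$ and $AA^T=I$.

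\begin{center}
\small
\begin{tabular}{|c|p{2.5cm}|p{2.3cm}|p{3.1cm}|p{3.8cm}|c|}
\hline
 & The set $C$ & Parameters & Starting points & Behavior & Theorem\\ \hline
(P1) & Three arcs in $\rr^3$ & All positive & All outside a hyperplane & Stays away from the unique solution & \ref{T:P1}\\ \hline
(P2) & The graph of $(pz)^5$ in $\cc^3$ & All positive & Almost all & Vanishing residual, circle of limit points & \ref{T:P2}\\ \hline
(P3) & A polynomial graph & All positive & Open set accumulating at solutions & Vanishing residual, follows a prescribed field & \ref{T:P3}\\ \hline
(P4) & A polynomial graph & Fixed before $C$ is chosen & Open set accumulating at a solution & Stays away from all solutions & \ref{T:P4}\\ \hline
\end{tabular}
\end{center}

The known positive results avoid these instances in different ways. The global results of \cite{LP16,BST18,TP20} require one of the two functions to be smooth, which an indicator function is not. Local linear convergence of DR was proved by Hesse and Luke \cite{HL13} and by Phan \cite{P16} under regularity of the sets and of their intersection. Our sets meet tangentially at the relevant solutions. Lyapunov functions are available in special geometries \cite{Be15,DT19}.
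\medskip

The closest earlier work is that of Bauschke and Noll \cite{BN14}. They proved local convergence of DR for finite unions of convex sets, and (P1) shows that this does not extend to finite unions of polynomial arcs. They also constructed a bounded DR sequence with vanishing steps and a continuum of limit points. Their construction uses an infinite spiral, so it is not semi-algebraic and does not bear on the KL approach. Periodic behavior away from the solutions has been observed for an ellipse and a line \cite{BLSSS18}, and two-cycles of non-convex ADMM from unfavorable starting points appear in \cite{XYL26,FP26}. Tao \cite{T26} obtained a circle of limit points for a different method, which has a varying smoothing parameter. We know of no earlier semi-algebraic counterexample to (Q1) or (Q2).
\medskip

Several ideas in the proofs are borrowed. Our energy identities are weighted forms of the usual estimate for convex ADMM \cite{HY12}. The increasing function used for (P1) is an instability certificate in the sense of Chetaev. The analysis of (P2) uses an angular momentum and a virial identity, as in classical mechanics, together with the balancing quantity known from homogeneous models \cite{DHL18}. The drift in (P2) and (P3) is a geometric phase \cite{Berry84}, and the way a vector field is encoded in (P3) follows the idea of universal connections \cite{NR61}.
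\medskip

Section \ref{Sec:Inst} reduces several algorithms to one iteration and defines the instances. Section \ref{Sec:Theory} contains the four theorems and their proofs. Section \ref{Sec:Ext} carries the last of them over to other Lagrangian-based methods.

\section{Algorithms and Instances of the SF Problem}\label{Sec:Inst}
We write iteration counters as subscripts. When a sub-problem has several minimizers, any of them may be selected.

\subsection{The Proximal ADMM for the Model (SF1)}
The method in question is the following one \cite[Algorithm 1]{GSV20}.
\medskip

\noindent\fbox{\parbox{0.98\textwidth}{\textbf{Algorithm 1 - Proximal ADMM}\\
\textbf{Initialization:} Take $\rho>0$, $\tau_1,\tau_2\geq0$ and any $x_0,u_0,y_0$.\\
\textbf{General Step} ($k\geq0$)\textbf{:}
\begin{align*}
u_{k+1}&\in\argmin_{u\in Q}\Big\{-\act{y_k,u}+\frac{\rho}{2}\norm{Ax_k-u}^2+\frac{\tau_1}{2}\norm{u-u_k}^2\Big\},\\
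x_{k+1}&\in\argmin_{x\in C}\Big\{\act{y_k,Ax}+\frac{\rho}{2}\norm{Ax-u_{k+1}}^2+\frac{\tau_2}{2}\norm{x-x_k}^2\Big\},\\
y_{k+1}&=y_k+\rho\left(Ax_{k+1}-u_{k+1}\right).
\end{align*}}}
\medskip

Given a non-empty closed set $G\subseteq\rr^N\times\rr^m$, with points $x=(v,s)$, we consider the SF Problem
\begin{equation}\label{Data}
C=G,\qquad A(v,s)=s,\qquad Q=\{0\}.
\end{equation}
Thus $s$ is the residual. All our theorems concern the following iteration.
\medskip

\noindent\fbox{\parbox{0.98\textwidth}{\textbf{Algorithm 2 - Reduced Iteration}\\
\textbf{Initialization:} Take $\gamma>0$, $\sigma\geq0$ and any $v_0,s_0,y_0$.\\
\textbf{General Step} ($k\geq0$)\textbf{:}
\begin{align}
(v_{k+1},s_{k+1})&\in\argmin_{(v,s)\in G}\Big\{\act{y_k,s}+\frac12\norm{s}^2+\frac{\sigma}{2}\norm{s-s_k}^2+\frac{1}{2\gamma}\norm{v-v_k}^2\Big\},\label{Step}\\
y_{k+1}&=y_k+s_{k+1}.\nonumber
\end{align}}}
\medskip

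Direct substitution shows that each of the following methods is a case of Algorithm 2.
\begin{itemize}
\item[(i)] Algorithm 1 for \eqref{Data}, with any $\rho,\tau_2>0$ and $\tau_1\geq0$. Here $u_k=0$ for $k\geq1$. After dividing the multiplier by $\rho$ we get $\gamma=\rho/\tau_2$ and $\sigma=\tau_2/\rho$.
\item[(ii)] Its linearized form $x_{k+1}\in P_C(x_k-\gamma A^T(y_k+Ax_k))$, $y_{k+1}=y_k+Ax_{k+1}$, with $0<\gamma\leq1$. Here $P_C$ is the orthogonal projection and $\sigma=1/\gamma-1$.
\item[(iii)] The DR Algorithm for $G$ and $X=\rr^N\times\{0\}$, that is, $x_{k+1}\in P_G(d_k)$ and $d_{k+1}=d_k-x_{k+1}+P_X(2x_{k+1}-d_k)$. Here $d_k=(v_k,-y_k)$, $\gamma=1$ and $\sigma=0$.
\item[(iv)] Algorithm 1 with $\tau_2=0$ for the mirrored data $C=\rr^N$, $Av=(v,0)$, $Q=G$, when the first block of the initial multiplier is zero. That block remains zero, and the second block equals $-\rho y_k$. We have $u_k=(v_k,s_k)$ for $k\geq1$, $\gamma=\rho/(\rho+\tau_1)$ and $\sigma=\tau_1/\rho$.
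\end{itemize}
We put $x_k=(v_k,s_k)$ and
\begin{equation*}
\xi_{k+1}=y_{k+1}+\sigma(s_{k+1}-s_k).
\end{equation*}
If $G$ is the graph of a smooth mapping $h$, the optimality condition of \eqref{Step} reads
\begin{equation}\label{Opt}
v_k=v_{k+1}+\gamma Dh(v_{k+1})^T\xi_{k+1}.
\end{equation}

\subsection{The Instances (P1) and (P2)}
In \textbf{(P1)} we have $v=(t,z)\in\rr^2$ and $m=1$, and
\begin{equation*}
G=\left\{(t,0,t^6+t^8):|t|\leq1\right\}\cup\left\{(t,2t^4,-2t^6):|t|\leq1\right\}\cup\left\{(t,3t^4,-t^6):|t|\leq1\right\}.
\end{equation*}
The three arcs meet only at the origin, which is the unique solution.
\medskip

In the other instances $G$ is the graph of a real polynomial mapping $h$ with values in $\cc\cong\rr^2$. Complex spaces carry the real inner product $\act{a,b}=\re(a^*b)$, and $Dh^T$ is the corresponding transpose. In \textbf{(P2)} we have $v=(p,z)\in\cc^2$ and
\begin{equation*}
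h(p,z)=(pz)^5.
\end{equation*}

\subsection{The Instances (P3) and (P4)}
Let $e\in\cc^{d+1}$ be a unit vector. For $a=(t,Z)\in\rr\times\cc^{d+1}$ put $z=e^*Z$ and $\zeta=Z-ze$, and define
\begin{equation*}
H_e(a)=\left(|z|^4+i\Phi\right)z,\qquad \Phi=\left(t^2-|z|^2\right)^2+|z|^2\norm{\zeta}^2.
\end{equation*}
This mapping is homogeneous of degree five. Given a polynomial vector field $V$ on $\rr^d$, let
\begin{equation*}
f(p)=\big(1+i\act{p,V(p)},\;V_1(p)+ip_1,\;\ldots,\;V_d(p)+ip_d\big),\qquad e(p)=f(p)/\norm{f(p)}.
\end{equation*}
Then $\norm{f}\geq1$ and, as an identity between one-forms,
\begin{equation}\label{Conn}
\im(f^*df)=d\act{p,V}+\sum_{j=1}^d\left(V_j\,dp_j-p_j\,dV_j\right)=2\sum_{j=1}^dV_j\,dp_j.
\end{equation}
In \textbf{(P3)} we have $v=(p,a)\in\rr^{3d+3}$ and
\begin{equation*}
h(p,a)=\norm{f(p)}^5H_{e(p)}(a).
\end{equation*}
This is a polynomial, because $\norm{f}z=f^*Z$ and $\norm{\zeta}^2=\norm{Z}^2-|z|^2$.
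\medskip

In \textbf{(P4)} we take $d=0$ and $e=1$, so that $v=a=(t,z)\in\rr\times\cc$. For a number $\delta\in(0,1]$ we set
\begin{equation*}
h(t,z)=H_1(t,z)+i\left(t^6-\delta t^5\right)z.
\end{equation*}
In both instances $|h|\geq|z|^5$, and the solutions are the points of $G$ with $z=0$.

\section{Convergence Analysis}\label{Sec:Theory}
We first check that (P1) and (P2) are easy for a descent method. For \eqref{Data}, the CQ Algorithm is $x_{k+1}\in P_G(v_k,(1-\lambda)s_k)$ with $0<\lambda<1$. By \cite[Section 3.1]{GSV20}, if $G$ is semi-algebraic, each bounded sequence of this method converges to a critical point of $\delta_G(v,s)+\norm{s}^2/2$.

\begin{prop}
For (P1) and (P2), the CQ Algorithm converges to a solution from every starting point.
\end{prop}
\begin{proof}
In (P1) the set $G$ is compact. Near any point other than the origin it is a single smooth arc, along which $s^2$ has a negative derivative in the direction of decreasing $|t|$. So the origin is the only critical point.

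In (P2) the vector $(v,10s)$ is tangent to $G$ at $(v,s)$. Hence critical points have $s=0$, and
\begin{equation*}
\norm{v_{k+1}}^2+10|s_{k+1}|^2=\act{v_k,v_{k+1}}+10(1-\lambda)\act{s_k,s_{k+1}}.
\end{equation*}
By the Cauchy--Schwarz inequality, $\norm{v_k}^2+10|s_k|^2$ is non-increasing, so the sequence is bounded.
\end{proof}

\subsection{Repulsion from the Solution of (P1)}
Along each arc, the iteration nearly conserves a weighted sum of $t^2$ and $y^2$. The term $t^8$ gives $y^2$ a slightly larger weight on the first arc. The iterates enter that arc with a larger $|y|$ than they leave it with, so each visit pushes $|t|$ outwards.

\begin{theo}\label{T:P1}
For all $\gamma>0$ and $\sigma\geq0$ there is $c>0$ with the following property. Every sequence generated by Algorithm 2 for (P1) from a starting point with $t_0\neq0$ is bounded and satisfies
\begin{equation*}
\liminf_{k\to\infty}|t_k|\geq c\qquad\text{and}\qquad\liminf_{k\to\infty}|s_k|\geq c^6.
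\end{equation*}
\end{theo}
\begin{proof}
Write the $j$-th arc as $(t,b_jt^4,h_j(t))$ with $h_j(t)=\lambda_jt^6+O(t^8)$. Thus $(b_1,b_2,b_3)=(0,2,3)$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,-2,-1)$. All constants in this proof depend only on $\gamma$ and $\sigma$.
\smallskip

\noindent\textit{Step 1: basic estimates.} If $x_{k+1}$ lies on arc $j$ and $|t_{k+1}|<1$, then differentiating the objective of \eqref{Step} along the arc gives
\begin{equation}\label{FO}
t_k-t_{k+1}=4b_jt_{k+1}^3(z_{k+1}-z_k)+\gamma h_j'(t_{k+1})\xi_{k+1}.
\end{equation}
In particular, $t_{k+1}=0$ implies $t_k=0$. So $t_k\neq0$ for all $k$, and each $x_k$ with $k\geq1$ lies on exactly one arc $j_k$.

The set $G$ contains points with $s=1$ and with $s=-1$. For $k\geq1$, comparison with one of them in \eqref{Step} gives $y_ks_{k+1}\leq-|y_k|+M$ for a constant $M$. Since $|s_{k+1}|\leq2$, we get
\begin{equation*}
y_{k+1}^2\leq y_k^2-2|y_k|+2M+4\qquad\text{and}\qquad|y_{k+1}|\leq|y_k|+2.
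\end{equation*}
Hence there is $k_0\geq1$ such that $|y_k|\leq M+5$ for all $k\geq k_0$, and the sequence is bounded.

Let $\eps>0$ be a sufficiently small constant. Call the step from $k$ to $k+1$ \textit{small} if $k>k_0$ and $|t_{k+1}|\leq\eps$. For such a step write $t=t_{k+1}$, $i=j_k$ and $j=j_{k+1}$. From \eqref{FO} we get $t_k=t+O(t^3)$, and therefore
\begin{equation*}
z_k=b_it^4+O(t^6),\qquad s_k=O(t^6),\qquad\xi_{k+1}=y_k+O(t^6).
\end{equation*}
Put $\eta_k=2\gamma y_k/t_k^2$. Compare $x_{k+1}$ in \eqref{Step} with the point of arc $l$ that has the same first coordinate, and multiply by $2\gamma/t^8$. This gives
\begin{equation}\label{Choice}
\lambda_j\eta_k+(b_j-b_i)^2\leq\lambda_l\eta_k+(b_l-b_i)^2+O(t^2)(1+|\eta_k|),\qquad l=1,2,3.
\end{equation}
As $|t_k|\leq2\eps$, these estimates also apply to the preceding step.
\smallskip

\noindent\textit{Step 2: small steps with $|\eta_k|\geq15$.} By \eqref{Choice}, we have $j\neq1$ if $\eta_k\geq15$, and $j=1$ if $\eta_k\leq-15$. In both cases $s_{k+1}$ and $th_j'(t)$ have the sign opposite to that of $y_k$. Since $|th_j'(t)|\geq6t^6$, multiplying \eqref{FO} by $t$ gives
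\begin{equation*}
t(t-t_k)\geq\left(3|\eta_k|-36-O(t^2)(1+|\eta_k|)\right)t^8>0.
\end{equation*}
Consequently,
\begin{equation}\label{Large}
|t_{k+1}|>|t_k|,\qquad|y_{k+1}|\leq|y_k|-t^6,\qquad|\eta_{k+1}|\leq|\eta_k|.
\end{equation}

\noindent\textit{Step 3: small steps with $|\eta_k|\leq16$.} Now $y_{k-1}$, $y_k$ and $y_{k+1}$ are $O(t^2)$. By \eqref{FO}, both $t_{k+1}-t_k$ and $t_k-t_{k-1}$ are $O(t^7)$, and so $\eta_{k\pm1}=\eta_k+O(t^4)$. Define
\begin{equation*}
\Psi_1(\eta)=\eta^2-2+\frac{\eta}{20},\qquad\Psi_2(\eta)=-\frac{\eta}{20},\qquad\Psi_3(\eta)=-\frac{\eta}{10},
\end{equation*}
and $R_l(t,y)=t^6\Psi_l(2\gamma y/t^2)/(2\gamma)$. Explicitly,
\begin{equation*}
R_1=2\gamma t^2y^2-\frac{t^6}{\gamma}+\frac{t^4y}{20},\qquad R_2=-\frac{t^4y}{20},\qquad R_3=-\frac{t^4y}{10}.
\end{equation*}
Let $E_k=t_k^2+4z_k^2+6\gamma(y_k^2+\sigma s_k^2)$ and $J_k=E_k+R_{j_k}(t_k,y_k)$. We claim that
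\begin{equation}\label{Gain}
J_{k+1}\geq J_k+t^{10}/40.
\end{equation}

Let $\chi=1$ if $j=1$ and $\chi=0$ otherwise, so that $th_j'(t)=6s_{k+1}+2\chi t^8$. Multiply \eqref{FO} by $2t$, and use $s_{k+1}=y_{k+1}-y_k$ and $2a(a-b)=a^2-b^2+(a-b)^2$. We obtain
\begin{align*}
E_{k+1}-E_k&=-(t-t_k)^2-4(z_{k+1}-z_k)^2-6\gamma\left(s_{k+1}^2+\sigma(s_{k+1}-s_k)^2\right)-4\chi\gamma t^8\xi_{k+1}\\
&=-4(z_{k+1}-z_k)^2-4\chi\gamma t^8y_k+O(t^{12}).
\end{align*}
Moreover, $\partial_tR_j=O(t^5)$ and $y_{k+1}-y_k=\lambda_jt^6+O(t^8)$, so
\begin{equation*}
R_j(t_{k+1},y_{k+1})-R_j(t_k,y_k)\geq4\chi\gamma t^8y_k+\frac{t^{10}}{20}-O(t^{12}).
\end{equation*}
Adding the two relations yields
\begin{equation}\label{DJ}
J_{k+1}-J_k\geq\frac{t^{10}}{20}-O(t^{12})-4(z_{k+1}-z_k)^2+\frac{t_k^6}{2\gamma}\left(\Psi_j(\eta_k)-\Psi_i(\eta_k)\right).
\end{equation}
If $i=j$, then $z_{k+1}-z_k=O(t^{10})$ and \eqref{Gain} follows.

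Suppose that $i\neq j$. Up to errors $O(t^2)$, inequality \eqref{Choice} gives the following restrictions.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$i\to j$ & $1\to2$ & $2\to1$ & $3\to1$ & $2\to3$ & $3\to2$\\ \hline
$l$ used in \eqref{Choice} & $1$ & $3$ & $3$ & $2$ & $3$\\ \hline
$\eta_k$ & $=4/3$ & $\leq-3/2$ & $\leq-9/2$ & $\leq-1$ & $\geq1$\\ \hline
$\Psi_j(\eta_k)-\Psi_i(\eta_k)$ & $=4/45$ & $\geq1/10$ & $\geq17$ & $\geq1/20$ & $\geq1/20$\\ \hline
\end{tabular}
\end{center}
For the switch $1\to2$, the choice $l=1$ gives only the lower bound on $\eta_k$. The upper bound comes from the preceding step, which ended on arc $1$. There \eqref{Choice} with $l=2$ gives $3\eta_{k-1}\leq4-4b_{j_{k-1}}+O(t^2)\leq4+O(t^2)$. The switch $1\to3$ cannot occur, since up to the same errors it requires both $\eta_k\geq9/2$ and $\eta_k\leq-5$.

Thus the last term of \eqref{DJ} is at least $t^6/(50\gamma)$, while $(z_{k+1}-z_k)^2=O(t^8)$. This proves \eqref{Gain}.
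\smallskip

\noindent\textit{Step 4: conclusion.} Consider a run of consecutive small steps that begins at an index $k_1$. Once $|\eta_k|\leq16$ holds, it holds for the rest of the run. Indeed, use \eqref{Large} if $|\eta_k|\geq15$, and $\eta_{k+1}=\eta_k+O(t^4)$ otherwise. Before that moment $|t_k|$ increases, and from that moment on $J_k=t_k^2(1+O(t_k^2))$ increases. Hence $|t_k|\geq|t_{k_1}|/2$ throughout the run.

By this lower bound, $|y_k|$ drops by a fixed amount at each step of the first phase, and $J_k$ grows by a fixed amount at each step of the second. So the run is finite, and $|t_k|>\eps$ for some $k>k_0$. Every later index with $|t_k|\leq\eps$ is reached by a run that begins with $|t_{k_1}|>\eps$. The theorem follows with $c=\eps/2$, since $|s_k|\geq t_k^6$ for $k\geq1$.
\end{proof}

\subsection{Non-Convergence Almost Everywhere for (P2)}
We turn to (Q2). Homogeneity gives an exact energy identity.

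\begin{lemm}\label{L:Energy}
Let $G$ be the graph of a polynomial $h(p,a)$ that is homogeneous of degree five in the block $a$. For a sequence generated by Algorithm 2, put $E_k=\norm{a_k}^2+5\gamma(|y_k|^2+\sigma|s_k|^2)$. Then
\begin{equation*}
E_k-E_{k+1}=\norm{a_{k+1}-a_k}^2+5\gamma\left(|s_{k+1}|^2+\sigma|s_{k+1}-s_k|^2\right).
\end{equation*}
\end{lemm}
\begin{proof}
By \eqref{Opt} and Euler's identity $D_ah\,a=5h$,
\begin{equation*}
\act{a_k-a_{k+1},a_{k+1}}=5\gamma\act{\xi_{k+1},s_{k+1}}=5\gamma\left(\act{y_{k+1},y_{k+1}-y_k}+\sigma\act{s_{k+1},s_{k+1}-s_k}\right).
\end{equation*}
Apply $2\act{a,a-b}=\norm{a}^2-\norm{b}^2+\norm{a-b}^2$ to each term.
\end{proof}

\begin{theo}\label{T:P2}
Let $\gamma>0$ and $\sigma\geq0$, and apply Algorithm 2 to (P2).
\begin{itemize}
\item[\rm(i)] Every sequence is bounded, and $\sum_k\big(\norm{x_{k+1}-x_k}^2+|s_k|^2\big)<\infty$. In particular, all limit points of $\{x_k\}$ are solutions.
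\item[\rm(ii)] For almost every starting point, every generated sequence satisfies $y_k\to0$, and the limit points of $\{x_k\}$ form a circle of positive radius.
\end{itemize}
\end{theo}
\begin{proof}
Item (i) follows by applying Lemma \ref{L:Energy} once to the block $z$ and once to the block $p$. For item (ii), put
\begin{equation*}
\omega_k=\overline{s_k}\,y_k,\qquad\Omega_k=\im\omega_k,\qquad D_k=|p_k|^2-|z_k|^2.
\end{equation*}

\noindent\textit{Step 1: for almost every starting point, $\Omega_kD_k\neq0$ for all $k\geq1$.} For $k\geq1$, the equation $\Omega_kD_k=0$ says that $(v_k,y_k)$ belongs to the zero set $\mathcal{N}\subset\rr^6$ of a non-zero polynomial. Given $(v,\xi)$, let $v'=v+\gamma Dh(v)^T\xi$ and $y'=\xi-\sigma(h(v)-h(v'))$. Define two polynomial self-maps of $\rr^6$ by
\begin{equation*}
\pi_+(v,\xi)=(v,y'),\qquad\pi_-(v,\xi)=(v',y'-h(v)).
\end{equation*}
By \eqref{Opt}, we have $(v_k,y_k)\in\pi_-\pi_+^{-1}(v_{k+1},y_{k+1})$ for $k\geq1$. Since $D\pi_+(0)=I$, the map $\pi_+$ is a local diffeomorphism off a null set, so preimages of null sets under $\pi_+$ are null. Images of null sets under $\pi_-$ are null as well. Hence $\bigcup_{j\geq0}(\pi_-\pi_+^{-1})^j(\mathcal{N})$ is null, and it contains every exceptional pair $(v_1,y_1)$. Finally, \eqref{Opt} expresses $(v_0,s_0,y_0)$ as a polynomial function of $(v_1,y_1,s_0)$, so the exceptional starting points form a null set.

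From now on we assume that $\Omega_kD_k\neq0$ for $k\geq1$. In particular, $p_k$ and $z_k$ are non-zero.
\smallskip

\noindent\textit{Step 2: one coordinate stays away from zero.} For $k\geq1$ introduce the following quantities, whose dependence on $k$ we suppress:
\begin{equation*}
r=|z_{k+1}|,\quad\kappa=\frac{5\gamma}{r^2},\quad q=\kappa\,\overline{s_{k+1}}\,\xi_{k+1},\quad g=\kappa|s_{k+1}|^2,\quad\mu=\frac{r^2}{|p_{k+1}|^2}.
\end{equation*}
As $h$ is holomorphic, $Dh^T\xi=(\overline{\partial_ph}\,\xi,\overline{\partial_zh}\,\xi)$. So \eqref{Opt} becomes
\begin{equation}\label{Mult}
z_k=(1+q)z_{k+1},\quad p_k=(1+\mu q)p_{k+1},\quad s_k=\Lambda s_{k+1},\quad\text{where }\Lambda=(1+q)^5(1+\mu q)^5.
\end{equation}
It follows that $D_k=(1-\mu|q|^2)D_{k+1}$. By item (i),
\begin{equation*}
\mu|q|^2=25\gamma^2|p_{k+1}z_{k+1}|^8|\xi_{k+1}|^2\to0.
\end{equation*}
Thus, for large $k$, the sign of $D_k$ is constant and $|D_k|$ is non-decreasing. By symmetry we may assume that $D_k\to R^2$ with $R>0$. Since $p_kz_k\to0$, we get $z_k\to0$ and $|p_k|\to R$. Therefore $q=O(r^3)$, $g=O(r^8)$ and $\mu=O(r^2)$ all tend to zero.
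\smallskip

\noindent\textit{Step 3: three asymptotic relations.} From $y_{k+1}=\xi_{k+1}+\sigma(s_k-s_{k+1})$ and $y_k=y_{k+1}-s_{k+1}$ we obtain
\begin{equation}\label{Omega}
\kappa\omega_{k+1}=q+\sigma g(\Lambda-1)=(1+o(1))q,\qquad\kappa\omega_k=\overline{\Lambda}\,(\kappa\omega_{k+1}-g).
\end{equation}
The imaginary parts are
\begin{equation*}
\kappa\Omega_{k+1}=\im q+\sigma g\im\Lambda,\qquad\kappa\Omega_k=\im(\overline{\Lambda}q)+(1+\sigma)g\im\Lambda.
\end{equation*}
Write $\Lambda=1+\sum_{j=1}^{10}c_jq^j$. The coefficients are real and bounded, with $c_1\to5$ and $c_2\to10$. Using $|\im(q^j)|\leq j|q|^{j-1}|\im q|$, we find
\begin{equation*}
\im\Lambda=(5+o(1))\im q,\qquad\im(\overline{\Lambda}q)=\left(1-(10+o(1))|q|^2\right)\im q.
\end{equation*}
Hence $\kappa\Omega_{k+1}=(1+o(1))\im q$, the sign of $\Omega_k$ is eventually constant, and
\begin{equation}\label{R1}
\ln|\Omega_{k+1}|-\ln|\Omega_k|=-5g+10|q|^2+o(g+|q|^2).
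\end{equation}

Next, let $E_k$ be the energy of Lemma \ref{L:Energy} for the block $z$. By that lemma, \eqref{Mult} and \eqref{Omega},
\begin{align*}
E_k-E_{k+1}&=r^2\left(|q|^2+g+\sigma g|\Lambda-1|^2\right)=(1+o(1))\,r^2(g+|q|^2),\\
E_{k+1}&=r^2\left(1+|\kappa\omega_{k+1}|^2/g+\sigma g\right)=(1+o(1))\,r^2(g+|q|^2)/g.
\end{align*}
Dividing the first relation by the second gives
\begin{equation}\label{R2}
\ln E_{k+1}-\ln E_k=-(1+o(1))g.
\end{equation}

Finally, let $W_k=5\gamma\re(\omega_k)/E_k$. Since $|z_k||y_k|=O(E_k)$, we have $W_k=O(|z_k|^4)\to0$. By \eqref{Omega},
\begin{equation*}
\kappa(\omega_{k+1}-\omega_k)=(1-\overline{\Lambda})\kappa\omega_{k+1}+g\overline{\Lambda}=g-5|q|^2+o(g+|q|^2).
\end{equation*}
Therefore
\begin{align}
W_{k+1}-W_k&=\frac{r^2}{E_{k+1}}\,\kappa\re(\omega_{k+1}-\omega_k)+W_k\left(\frac{E_k}{E_{k+1}}-1\right)\nonumber\\
&=\frac{g(g-5|q|^2)}{g+|q|^2}+o(g)\;\geq\;g-6|q|^2+o(g).\label{R3}
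\end{align}

\noindent\textit{Step 4: infinite winding.} By \eqref{R1}, \eqref{R2} and \eqref{R3}, the increment of
\begin{equation*}
\ln|\Omega_k|-4\ln E_k+\tfrac32W_k
\end{equation*}
is at least $g/2+|q|^2+o(g+|q|^2)$, which is positive for large $k$. Hence $|\Omega_k|\geq cE_k^4$ for some $c>0$ and all $k\geq1$. As $\Omega_k\to0$, we get $E_k\to0$, and so $y_k\to0$. Then \eqref{R2} forces $\sum_kg=\infty$. Since $g=O(r^8)=O(E_{k+1}^4)$, it follows that $\sum_k|\Omega_k|=\infty$.

By \eqref{Mult},
\begin{equation*}
\arg(p_k/p_{k+1})=(1+o(1))\,\mu\im q=\left(5\gamma/R^2+o(1)\right)\Omega_{k+1}.
\end{equation*}
These angles tend to zero, eventually have one sign, and have an infinite sum. Thus the set of limit points of $\{x_k\}$ is $\{(p,0,0):|p|=R\}$.
\end{proof}

\begin{rema}
Bounded gradient-like descent sequences of KL functions converge \cite[Section 3]{GSV20}. Theorem \ref{T:P2} therefore rules out, for (P2), every KL merit function for which $\{x_k\}$ would be such a sequence. The null set discarded in Step 1 contains the starting points with $y_0=0$. Theorem \ref{T:P1} has no restriction on $y_0$.
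\end{rema}

\subsection{Prescribed Dynamics for (P3)}
We now show that the limiting motion need not be a rotation. For $w=(a,y)$ and a polynomial $h(p,a)$, define
\begin{equation*}
\norm{w}_*^2=\norm{a}^2+5|y|^2,\qquad F_h(w)=\left(-D_ah^Ty,\;h\right).
\end{equation*}
The field $F_h$ depends on $p$ when this block is present. Along Algorithm 2 we write $w_k=(a_k,\sqrt{\gamma}\,y_k)$ and $\eps_k=\norm{w_k}_*$.

\begin{lemm}\label{L:Step}
Let $G$ be the graph of a polynomial $h(p,a)$ whose monomials all have degree at least five in $a$. If $\norm{p_k}\leq1$, $\eps_k\leq1$ and $|s_k-h(v_k)|\leq\eps_k^5$, then
\begin{equation*}
w_{k+1}=w_k+\sqrt{\gamma}\,F_h(w_k)+O(\eps_k^9),\qquad p_{k+1}=p_k-\gamma D_ph(v_k)^Ty_k+O(\eps_k^{10}),
\end{equation*}
where $F_h$ is taken at $p_k$. The constants depend only on $\gamma$, $\sigma$, the dimension, the degree of $h$ and a bound on its coefficients.
\end{lemm}
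\begin{proof}
After adding $|y_k|^2/2$, the objective of \eqref{Step} is a sum of squares, and its value at $(v_k,h(v_k))$ is $O(\eps_k^2)$. So every minimizer satisfies $v_{k+1}-v_k=O(\eps_k)$. This gives $s_{k+1}=O(\eps_k^5)$ and $\xi_{k+1}=y_k+O(\eps_k^5)$. Now \eqref{Opt} yields $a_{k+1}-a_k=O(\eps_k^5)$ and $p_{k+1}-p_k=O(\eps_k^6)$. Thus replacing $v_{k+1}$ by $v_k$ changes $D_ah$ by $O(\eps_k^8)$, and changes $h$ and $D_ph$ by $O(\eps_k^9)$. Insert these estimates into \eqref{Opt} and the update of $y_k$.
\end{proof}

The field $F_{H_e}$ has periodic orbits on the cone $\{t=|z|>0,\ \zeta=0,\ y=iz\}$. The next lemma shows that this cone is attracting. For $z\neq0$ we use the coordinates
\begin{equation*}
z=r\exp(i\phi),\qquad y=(\alpha+i\beta)\exp(i\phi),\qquad Y=(t-r,\;r-\beta,\;\alpha)\in\rr^3.
\end{equation*}

\begin{lemm}\label{L:Cone}
There are a positive definite quadratic form $B$ and a number $\ell_0>0$ such that the function $\LL(e,w)=(B(Y)+\norm{\zeta}^2)/\norm{w}_*^2$ has the following properties. Suppose that $\LL(e,w)\leq\ell_0$, and put $\eps=\norm{w}_*$.
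\begin{itemize}
\item[\rm(i)] The numbers $t$, $r$ and $\beta$ belong to $[\eps/3,\eps/2]$.
\item[\rm(ii)] Let $w'=w+\vartheta F_{H_e}(w)+O(\eps^6)$, with $\vartheta$ in a fixed compact subset of $(0,\infty)$, and let $e'=e+O(\eps^5)$ be a unit vector. Then, for all sufficiently small $\eps$,
\begin{equation}\label{Contr}
\LL(e',w')\leq(1-c\eps^4)\LL(e,w)+K\eps^5.
\end{equation}
Here $c,K>0$ and the threshold for $\eps$ depend only on $d$, on that subset and on the implied constants.
\end{itemize}
In particular, for each $\ell\in(0,\ell_0]$, such a step preserves the inequality $\LL\leq\ell$ if $\eps$ is small enough.
\end{lemm}
\begin{proof}
For any positive definite $B$ we have $\eps^2=7r^2+O(\sqrt{\LL})\eps^2$, and both $t$ and $\beta$ equal $r+O(\sqrt{\LL})\eps$. Since $1/3<1/\sqrt7<1/2$, item (i) holds for small $\ell_0$.

By Euler's identity, the flow $\dot w=F_{H_e}(w)$ conserves $\norm{w}_*$. We have $\act{y,H_e}=\alpha r^5+\beta r\Phi$ and $\act{y,iH_e}=\beta r^5-\alpha r\Phi$. So the flow is given by
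\begin{align*}
\dot t&=-\beta r\,\partial_t\Phi,&\dot r&=-5\alpha r^4-\beta\,\partial_r(r\Phi),&\dot\phi&=-\beta r^3+\alpha\Phi/r,\\
\dot\zeta&=-2\beta r^3\zeta,&\dot\alpha&=r^5+\beta\dot\phi,&\dot\beta&=r\Phi-\alpha\dot\phi.
\end{align*}
At a point with $r=1$, up to errors $O(\norm{Y}^2+\norm{\zeta}^2)$, this gives
\begin{equation*}
\dot t=-8Y_1,\qquad\dot r=8Y_1-5Y_3,\qquad\dot\alpha=2Y_2,\qquad\dot\beta=Y_3,\qquad\dot\zeta=-2\zeta.
\end{equation*}
To the same accuracy $\dot Y=MY$, where
\begin{equation*}
M=\begin{pmatrix}-16&0&5\\8&0&-6\\0&2&0\end{pmatrix},\qquad\det(\lambda I-M)=\lambda^3+16\lambda^2+12\lambda+112.
\end{equation*}
Since $16\cdot12>112$, the Routh--Hurwitz criterion shows that all eigenvalues of $M$ have negative real parts. Choose a positive definite form $B$ whose derivative along $\dot Y=MY$ is $-\norm{Y}^2$. Then, for small $\ell_0$ and some $c_0>0$,
\begin{equation*}
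D_w\LL(e,w)\,F_{H_e}(w)\leq-c_0\norm{w}_*^4\,\LL(e,w)\qquad\text{whenever }\LL(e,w)\leq\ell_0.
\end{equation*}
We have shown this for $r=1$, and both sides are homogeneous of degree four.

The function $\LL$ is invariant under positive scaling of $w$. By item (i), it is smooth near the compact set $\{\LL\leq\ell_0,\ \norm{w}_*=1\}$. Since $w'/\eps=w/\eps+\vartheta\eps^4F_{H_e}(w/\eps)+O(\eps^5)$, Taylor's formula gives \eqref{Contr}. The last assertion follows as soon as $K\eps\leq c\ell$ and $c\eps^4\leq1$.
\end{proof}

\begin{theo}\label{T:P3}
Let $V$ be a polynomial vector field on $\rr^d$ with $\act{V(p),p}<0$ for $\norm{p}=1$, and consider the corresponding instance (P3). Let $\gamma>0$, $\sigma\geq0$ and $\eta>0$. There is an open set $U$ of starting points whose closure contains every point with $\norm{p_0}\leq1$ and $(a_0,s_0,y_0)=0$, and which has the following property. Every sequence generated by Algorithm 2 from $U$ satisfies $\norm{p_k}\leq1$, $(a_k,s_k,y_k)\to0$ and
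\begin{equation}\label{Euler}
p_{k+1}=p_k+\theta_k\left(V(p_k)+\nu_k\right),
\end{equation}
where $0<\theta_k\leq\eta$, $\norm{\nu_k}\leq\eta$, $\theta_k\to0$, $\nu_k\to0$ and $\sum_k\theta_k=\infty$.
\end{theo}
\begin{proof}
We first compute $D_ph^Ty$ at a point of the cone, where $t=r$, $Z=ze(p)$ and $y=iz$. There the non-negative function $\Phi$ vanishes, together with its derivatives in $p$. So $h$ agrees to first order with $|f^*Z|^4f^*Z$. Differentiating the factor $|f^*Z|^4$ produces a real multiple of $z$, which is orthogonal to $y$. Therefore, by \eqref{Conn},
\begin{equation*}
\act{y,\partial_{p_j}h}=\norm{f}^3r^6\re\left(-i(\partial_{p_j}f)^*f\right)=-\norm{f}^3r^6\im\left(f^*\partial_{p_j}f\right)=-2\norm{f}^3r^6V_j(p).
\end{equation*}
A point $w$ with $\LL\leq\ell_0$ lies within $O(\eps\sqrt{\LL})$ of the point of the cone with the same $z$. Moreover, $D_ph^Ty$ is homogeneous of degree six in $w$.

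Write $\LL_k=\LL(e(p_k),w_k)$. If $\LL_k\leq\ell_0$ and the hypotheses of Lemma \ref{L:Step} hold, we thus obtain \eqref{Euler} with
\begin{equation}\label{Theta}
\theta_k=2\sqrt{\gamma}\,\norm{f(p_k)}^3|z_k|^6,\qquad\nu_k=O\big(\sqrt{\LL_k}+\eps_k^4\big).
\end{equation}
By Lemma \ref{L:Cone}(i), $\theta_k$ lies between two positive constant multiples of $\eps_k^6$. Furthermore, Lemma \ref{L:Cone}(ii) applies to this step with $\vartheta=\sqrt{\gamma}\norm{f(p_k)}^5$.

Since $V$ points strictly inwards, we may decrease $\eta$ so that $\norm{p+\theta(V(p)+\nu)}\leq1$ whenever $\norm{p}\leq1$, $0\leq\theta\leq\eta$ and $\norm{\nu}\leq\eta$. Choose a small $\ell\in(0,\ell_0]$ and then a small $\bar\eps>0$. Define $U$ by
\begin{equation*}
\norm{p_0}<1,\qquad z_0\neq0,\qquad\LL_0<\ell,\qquad\eps_0<\bar\eps,\qquad|s_0-h(v_0)|<\eps_0^5.
\end{equation*}
This set is open. It contains all small points of the cone with $\norm{p_0}<1$ and $s_0=h(v_0)$, which gives the assertion about its closure. By Lemma \ref{L:Energy}, we have $\eps_k^2\leq E_k\leq E_0\leq2\bar\eps^2$ for all $k$. Induction using \eqref{Theta} and Lemma \ref{L:Cone} now shows that $\norm{p_k}\leq1$, $\LL_k\leq\ell$, $0<\theta_k\leq\eta$ and $\norm{\nu_k}\leq\eta$ for all $k$.

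Lemma \ref{L:Energy} also gives $s_k\to0$. As $|s_k|\geq|z_k|^5\geq(\eps_k/3)^5$ for $k\geq1$, we get $\eps_k\to0$ and $E_k\to0$. On the other hand, $E_k>0$ and
\begin{equation*}
E_k-E_{k+1}=O(\eps_k^{10})=O(\eps_k^8)E_k.
\end{equation*}
Hence $\sum_k\eps_k^8=\infty$, which implies $\sum_k\theta_k=\infty$ and $\sum_k\eps_k^4=\infty$. The last fact, \eqref{Contr} and $\eps_k\to0$ give $\LL_k\to0$. So $\theta_k\to0$ and $\nu_k\to0$ by \eqref{Theta}.
\end{proof}

\begin{rema}
The limit set of a bounded sequence as in \eqref{Euler} is invariant under the flow of $V$ \cite{Ben99}. For example, on $\cc^n$ take $V_j(p)=(i\varpi_j+1/(2n)-|p_j|^2)p_j$ with rationally independent $\varpi_j$. For small $\eta$, the inequalities $|p_j|^2\geq1/(4n)$ are preserved by \eqref{Euler}. The only non-empty compact invariant set in that region is the torus on which all $|p_j|^2=1/(2n)$. Thus the limit points can fill a torus of any dimension.
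\end{rema}

\subsection{Repulsion from the Solutions of (P4)}
The set in (P1) is not smooth, and its iterates jump between arcs. The same two lemmas show that local convergence also fails for a smooth set.

\begin{theo}\label{T:P4}
Let $\gamma>0$ and $\sigma\geq0$, and consider (P4) with a sufficiently small $\delta>0$, depending on $\gamma$ and $\sigma$. There is an open set of starting points, whose closure contains the origin, from which every sequence generated by Algorithm 2 is bounded and satisfies
\begin{equation*}
|z_k|\geq\delta/12\qquad\text{and}\qquad|s_k|\geq(\delta/12)^5\qquad\text{for all large }k.
\end{equation*}
\end{theo}
\begin{proof}
Take the starting points with $z_0\neq0$, $\LL(1,w_0)<\ell_0$, $\eps_0<\delta$ and $|s_0-h(v_0)|<\eps_0^5$. Suppose that $\LL(1,w_k)\leq\ell_0$ and $\eps_k\leq3\delta$. By Lemma \ref{L:Step}, with $\vartheta=\sqrt{\gamma}$ and constants independent of $\delta$,
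\begin{equation}\label{Scheme}
w_{k+1}=w_k+\vartheta F_h(w_k)+O(\eps_k^9).
\end{equation}
We have $F_h(w_k)=F_{H_1}(w_k)+O(\eps_k^6)$. So, for small $\delta$, Lemma \ref{L:Cone} gives $\LL(1,w_{k+1})\leq\ell_0$, and \eqref{Scheme} gives $|\eps_{k+1}-\eps_k|\leq\eps_k/2$.

Euler's identity, applied to each homogeneous part of $h$, yields $5h-Dh\,a=i(\delta t^5-2t^6)z$. Hence, in the coordinates of $w_k$,
\begin{equation*}
\eps_{k+1}^2-\eps_k^2=2\vartheta\beta rt^5(\delta-2t)+O(\eps_k^{10}).
\end{equation*}
Recall that $t,r,\beta\in[\eps_k/3,\eps_k/2]$. For small $\delta$, the right-hand side is negative if $2\delta\leq\eps_k\leq3\delta$. If $\eps_k\leq\delta/2$, it is at least $c\delta\eps_k^7$ for a constant $c>0$.

The first fact shows that $\eps_{k+1}\leq3\delta$, so both of our assumptions hold for all $k$. The second shows that $\eps_k$ eventually exceeds $\delta/2$ and never falls below $\delta/4$ afterwards. It remains to use $|z_k|\geq\eps_k/3$ and $|h|\geq|z|^5$.
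\end{proof}

\section{Other Lagrangian-Based Methods}\label{Sec:Ext}
The last proof uses the algorithm only through \eqref{Scheme}. Its conclusion, with $s_k=h(v_k)$, therefore holds for every iteration that satisfies \eqref{Scheme} near the origin for some $\vartheta>0$, uniformly in $\delta\in(0,1]$. Changing the constant parameters of such a method changes only the threshold for $\delta$. We give three examples for the equation $h(v)=0$ of (P4).
\begin{itemize}
\item[(i)] The proximal method of multipliers is Algorithm 2 with $\sigma=0$.
\item[(ii)] The relaxed DR Algorithm multiplies the DR increment by a number $\lambda>0$. By Lemma \ref{L:Step}, it satisfies \eqref{Scheme} with $\vartheta=\lambda$.
\item[(iii)] The gradient descent-ascent method for the augmented Lagrangian, with $\gamma,\lambda>0$ and $\rho\geq0$, is
\begin{equation*}
v_{k+1}=v_k-\gamma Dh(v_k)^T\left(y_k+\rho h(v_k)\right),\qquad y_{k+1}=y_k+\lambda h(v_{k+1}).
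\end{equation*}
Put $w_k=(v_k,\sqrt{\gamma/\lambda}\,y_k)$. Both $Dh(v_k)^Th(v_k)$ and $h(v_{k+1})-h(v_k)$ are $O(\eps_k^9)$, so \eqref{Scheme} holds with $\vartheta=\sqrt{\gamma\lambda}$. An extragradient step moves the point of evaluation by $O(\eps_k^5)$, and so it again contributes only $O(\eps_k^9)$.
\end{itemize}

In summary, the missing entry in the table of \cite{GSV20} cannot be filled by a convergence theorem that assumes only semi-algebraicity and boundedness. This remains so if $AA^T=I$, if $Q$ is a point, if $C$ is smooth, and if the steps and residuals are square-summable. Our smooth instances use two equations, and (P1) lies in $\rr^3$. We have not settled local convergence for a smooth algebraic set with a single equation, or for semi-algebraic sets in the plane.

\end{document}
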